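# A SHORT PROOF OF LINEAR CONVERGENCE FOR DISTRIBUTED MULTILINEAR MULTITASK LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In multi-task tensor linear regression, the tasks share the factors of a Tucker decomposition and differ in their cores. Anonymous (2027) proved that, for Gaussian inputs and noise, the D-AltMin-PGD algorithm converges linearly to a statistical neighborhood of the truth. That proof, like the simplest one we know for vector parameters, repeatedly combines Bernstein's inequality with covering nets. This paper gives a shorter proof whose only concentration tool is the classical bound on the singular values of a Gaussian matrix. The empirical gradient equals a population gradient with random task weights plus a Gaussian matrix, and the weights do not disturb the contraction. We compare the contraction and the error one direction at a time. This recovers the full theorem under weaker hypotheses and removes a factor of the condition number from the shared-factor error.

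## 1 INTRODUCTION

Multi-task learning (MTL) pools the samples of related problems in order to estimate what they have in common. Anonymous (2027) studies multi-task tensor linear regression (MTTLR), where each of $K$ tasks observes

$$y_{k,i}=\langle\mathcal A_{k,i},\mathcal X_k^\star\rangle+\xi_{k,i},\qquad \mathcal X_k^\star=\mathcal S_k^\star\times_1U_1^\star\cdots\times_NU_N^\star .\tag{1}$$

Their algorithm, D-AltMin-PGD, alternates least squares for the cores with a projected gradient step for the shared factors. Their main result (Theorem 2 there) gives linear convergence up to an error with two parts: a shared term of order $1/\sqrt{mK}$ and a task-specific term of order $1/\sqrt m$, where $m$ is the batch size per task.

The proof follows the pattern of Vaswani (2024). It subtracts the expectation from the gradient, splits the remainder into three sums, and bounds each with Bernstein's inequality and a net. The least-squares step needs two more such arguments. We therefore ask:

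*Can the theorem be proved without showing that the gradient is close to its expectation?*

It can, and our contributions are the following.

- We prove the theorem from three short lemmas and an induction. The key step is an exact formula for the gradient, equation (12), which treats estimation error and observation noise together.
- We weaken the conditions on the sample size, the signal-to-noise ratio and the initialization, and we reduce the statistical error. Table 1 compares the analyses.
- One additional moment estimate gives the guarantee for the preconditioned variant (Theorem 3 there).

| Analysis | Setting | Bernstein-and-net arguments | Shared term in $m$ | Initial distance |
|---|---|---|---|---|
| Vaswani (2024) | $N=1$, noiseless | 3 | $\mu^2\kappa^4dr/K$ | $1/(\kappa^2\sqrt r)$ |
| Singh & Vaswani (2024) | $N=1$, noisy | 5 | $\mu^2\kappa^4dr/K$ | $1/(\kappa^2\sqrt r)$ |
| Anonymous (2027) | any $N$, noisy | 5 | $\mu^2\kappa^4Ndr^2L/K$ | $1/(\kappa^2\sqrt{Nr})$ |
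| This paper | any $N$, noisy | 0 | $\mu^2\kappa^2Ndr/K$ | $1/(\kappa\sqrt{Nr})$ |

Table 1: Analyses of the iterative stage, omitting constants and noise conditions. The symbols are defined in Sections 2, 4 and 5.

## 2 NOTATIONS AND PRELIMINARIES

For $\mathcal X\in\mathbb R^{d_1\times\cdots\times d_N}$, the mode-$n$ unfolding is $\mathcal X_{(n)}$. If $\mathcal X=\mathcal S\times_1U_1\cdots\times_NU_N$ with $U_n\in\mathbb R^{d_n\times r_n}$, then

$$\operatorname{Vec}(\mathcal X)=Q\operatorname{Vec}(\mathcal S),\qquad \mathcal X_{(n)}=U_n\mathcal S_{(n)}V_n^\top,$$

where $Q:=U_N\otimes\cdots\otimes U_1$ and $V_n$ is the same product with $U_n$ omitted. Factors always have orthonormal columns, so $Q$ and $V_n$ do too. We abbreviate

$$d:=\max_nd_n\ge2,\qquad r:=\max_nr_n,\qquad R:=\prod_nr_n,\qquad L:=\log(Kd).$$

The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices. An array is *standard Gaussian* if its entries are i.i.d. $\mathcal N(0,1)$. The symbols $\lesssim$ and $\gtrsim$ hide universal constants.

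## 3 RELATED WORKS

**Alternating methods for MTL.** For $N=1$, the algorithm goes back to Collins et al. (2021), Thekumparampil et al. (2021) and Nayer & Vaswani (2023). The simplest analysis we know is that of Vaswani (2024), which Singh & Vaswani (2024) extend to noisy data. We keep the outline of these works: bound the least-squares error, project the update off the true subspace, and account for the QR step. We replace their probabilistic estimates, and we bound the effects of the projection and the QR step on the same test vector. Zhang et al. (2024), Ding et al. (2026) and Magakyan et al. (2026) analyze different algorithms for related models, using feature whitening or restricted isometry conditions.

**Gaussian conditioning.** The law of a Wishart matrix times a vector is classical; see Muirhead (1982, Theorem 3.2.10) and Bodnar et al. (2019). Our equation (12) is a version of it, with the missing Gaussian direction filled in by an independent variable. That device is familiar from the analysis of message passing (Li & Wei, 2022). Chandrasekher et al. (2022) also exploit fresh Gaussian samples, to obtain sharp one-step predictions in rank-one sensing. Our observation is that the non-Gaussian part of the representation only reweights the tasks, so it can stay inside the contraction.

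## 4 MODEL AND METHOD

### 4.1 The MTTLR Model

In (1), the inputs are standard Gaussian, the noises are $\mathcal N(0,\sigma_v^2)$, and all of them are independent. The stacked unfolding $X^\star_{(n)}:=[(\mathcal X_1^\star)_{(n)},\dots,(\mathcal X_K^\star)_{(n)}]$ has rank $r_n$.

**Definition 1.** *Let $\sigma_{\max}:=\max_n\|X^\star_{(n)}\|$ and $\sigma_{\min}:=\min_n\sigma_{r_n}(X^\star_{(n)})$. Set $\kappa:=\sigma_{\max}/\sigma_{\min}$ and $\mathrm{SNR}:=\sigma_{\min}^2/(K\sigma_v^2)\in(0,\infty]$.*

### 4.2 D-AltMin-PGD and Its Preconditioned Variant

Each round uses two fresh batches of $m$ samples per task. All batches are independent of each other and of the initial factors. We omit the round index $t$ when there is no ambiguity.

**Exact minimization for the cores.** Given $\{U_n\}$, task $k$ uses its first batch to compute

$$\mathcal S_k=\arg\min_{\mathcal S}\sum_{i=1}^m\big(\langle\mathcal A_{k,i},\mathcal S\times_1U_1\cdots\times_NU_N\rangle-y_{k,i}\big)^2.\tag{2}$$

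Its estimate is $\mathcal X_k:=\mathcal S_k\times_1U_1\cdots\times_NU_N$.

**Projected gradient step for the factors.** The second batch gives, for every $n$,

$$G_n=\sum_{k=1}^K\sum_{i=1}^m\big(\langle\mathcal A_{k,i},\mathcal X_k\rangle-y_{k,i}\big)(\mathcal A_{k,i})_{(n)}V_n(\mathcal S_k)_{(n)}^\top,\qquad U_n^+=\operatorname{QR}(U_n-\eta G_n).\tag{3}$$

The preconditioned variant, D-AltMin-P2GD, multiplies $G_n$ on the right by $\big(\sum_k(\mathcal S_k)_{(n)}(\mathcal S_k)_{(n)}^\top\big)^{-1}$. These updates and the sampling scheme are those of Anonymous (2027).

## 5 THEORETICAL GUARANTEES

We use the same metric and balance assumption as Anonymous (2027).

**Definition 2.** *The subspace distance of $\{U_n\}$ is $\max_n\|(I-U_nU_n^\top)U_n^\star\|$, which equals $\max_n\|(I-U_n^\star U_n^{\star\top})U_n\|$. Its value in round $t$ is $\delta_t$.*

**Assumption 1.** *$\max_k\|\mathcal X_k^\star\|_F\le\mu\sigma_{\max}\sqrt{r/K}$.*

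### 5.1 Guarantee of D-AltMin-PGD

**Theorem 1.** *There is a universal constant $C$ with the following property. Let Assumption 1 hold, let $\log N\le d$, and suppose that*

$$m\ge C\Big(\frac{\mu^2\kappa^2Ndr}{K}+R+L\Big),\qquad m\,\mathrm{SNR}\ge C\Big(\frac{\kappa^2Ndr}{K}+R+L\Big).\tag{4}$$

*Let $\delta_0\le b_\star:=0.01/(\kappa\sqrt{Nr})$, let $0<\eta\le0.1/(m\sigma_{\max}^2)$, and set $\rho:=1-m\eta\sigma_{\min}^2/2$. Then for every $t\ge1$, with probability at least $1-td^{-10}$, D-AltMin-PGD satisfies*

$$\delta_t\le\max\Big\{\rho^t\delta_0,\ 300\sqrt{\frac{d}{mK\,\mathrm{SNR}}}\Big\},\tag{5}$$

$$\max_k\|\mathcal X_k^t-\mathcal X_k^\star\|_F\le\frac{\mu\sigma_{\min}}{\sqrt K}\rho^t+600\,\sigma_v\Big(\mu\kappa\sqrt{\frac{Ndr}{mK}}+\sqrt{\frac{R+L}{m}}\Big).\tag{6}$$

This contains Theorem 2 of Anonymous (2027), as the following comparison shows.

**Sample Complexity.** That theorem assumes $\min_nd_n\gg\max(\log d,\log N)$ and

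$$m\gtrsim\Big(\frac{\mu^2\kappa^4Ndr^2}{K}+R\Big)L,\qquad m\,\mathrm{SNR}\gtrsim\max\Big\{\frac{\kappa^6Ndr}{K},\ \kappa^2RL\Big\},\qquad\delta_0\le\frac{0.01}{\kappa^2\sqrt{Nr}}.$$

These conditions imply ours, since $\kappa,r,R\ge1$ and $L\ge\log2$.

**Communication Complexity.** The range of $\eta$, the rate $\rho$ and the probability are the same as there. With the largest step size, $O(\kappa^2\log(1/\epsilon))$ rounds reduce the optimization error by a factor $\epsilon$.

**Statistical Error.** The original bounds are larger. In (5) they have a sum in place of the maximum, and an extra factor $\kappa$ on the second term. In (6) they have $\sigma_{\max}$ in place of $\sigma_{\min}$, and $\kappa^2$ in place of $\kappa$.

**Remark 1.** *At $t=0$, (5) is trivial, and the proof gives (6) with probability at least $1-d^{-10}/4$. Probability one is impossible for any such bound when $\sigma_v>0$, because the noise in $\mathcal X_k^0$ is unbounded.*

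### 5.2 Guarantee of Preconditioned D-AltMin-PGD

**Theorem 2.** *Suppose in addition that $m\ge C\mu^2\kappa^4Ndr^2/K$. Then Theorem 1 holds for D-AltMin-P2GD, with step size $0<\eta\le0.1/m$ and rate $\rho:=1-m\eta/2$.*

By the same comparison, this contains Theorem 3 of Anonymous (2027).

## 6 CONCLUSION

The convergence of D-AltMin-PGD follows from an exact formula for the gradient and a comparison along a single test vector. The argument is shorter than the earlier ones and loses fewer powers of $\kappa$. It relies on fresh samples and on rotational invariance, so Bernstein-type arguments remain the natural tool for non-Gaussian designs. The spectral initialization guarantee and the minimax lower bound of Anonymous (2027) are separate results, which we neither use nor reprove.

# Appendices

Appendix A proves Theorem 1, and Appendix B adapts the proof to Theorem 2. Appendix C states the two classical inequalities that we quote. Theorem 1 needs only the first of them, Lemma 4.

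## A PROOF OF THEOREM 1

Set

$$\Delta_k:=\mathcal X_k-\mathcal X_k^\star,\qquad u:=6\sqrt L,\qquad\varepsilon:=\frac{\sqrt R+u}{\sqrt m},\qquad\phi:=300\frac{\sigma_v}{\sigma_{\min}}\sqrt{\frac dm}.$$

Thus $\phi$ is the second term in (5). For large $C$, condition (4) gives

$$\varepsilon\le0.01,\qquad\varepsilon\sigma_v\sqrt K\le0.01\sigma_{\min},\qquad14\mu\kappa\sqrt{\frac{Ndr}{mK}}\le0.025,\qquad\phi\le b_\star.\tag{7}$$

Since $d\ge2$ and $\log N\le d$, the failure probabilities that occur below satisfy

$$4Ke^{-u^2/2}+2Ne^{-8d}\le4d^{-18}+2e^{-7d}\le d^{-10}/4.\tag{8}$$

For one batch of task $k$, let $A$ be the matrix with rows $\operatorname{Vec}(\mathcal A_{k,i})^\top$, and let $y,\xi\in\mathbb R^m$ collect the responses and the noises.

### A.1 Exact Minimization Part

The part of the signal that the current factors miss acts as additional independent noise.

**Lemma 1.** *Fix factors with subspace distance at most $b$. With probability at least $1-d^{-10}/4$, the cores (2) satisfy*

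$$\|\Delta_k\|_F\le2\sqrt N\,b\,\|\mathcal X_k^\star\|_F+3\varepsilon\sigma_v\qquad\text{for all }k.\tag{9}$$

*Proof.* Let $x=\operatorname{Vec}(\mathcal X_k^\star)$ and $e=(I-QQ^\top)x$. Let $\Pi_n$ be multiplication by $U_nU_n^\top$ along mode $n$. The $\Pi_n$ are commuting orthogonal projections with product $QQ^\top$. Checking on a common eigenbasis gives $I-QQ^\top\preceq\sum_n(I-\Pi_n)$. The columns of $(\mathcal X_k^\star)_{(n)}$ lie in the range of $U_n^\star$, so

$$\|e\|^2\le\sum_n\|(I-U_nU_n^\top)(\mathcal X_k^\star)_{(n)}\|_F^2\le Nb^2\|\mathcal X_k^\star\|_F^2.\tag{10}$$

Write $y=(AQ)Q^\top x+\omega$ with $\omega:=Ae+\xi$. The matrix $AQ$ is standard Gaussian of size $m\times R$. Because $Q^\top e=0$, it is independent of $\omega\sim\mathcal N(0,\tau^2I_m)$, where $\tau\le\|e\|+\sigma_v$. Solving (2) gives

$$\operatorname{Vec}(\Delta_k)=Q(AQ)^\dagger\omega-e.$$

Given $AQ$, the projection of $\omega$ onto its range is $\tau$ times a standard Gaussian vector in $R$ dimensions. We apply Lemma 4 to this vector and to $AQ$. Except with probability $4e^{-u^2/2}$,

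$$\|(AQ)^\dagger\omega\|\le\frac{\tau(\sqrt R+1+u)}{\sqrt m-\sqrt R-u}\le3\varepsilon\tau.$$

Hence $\|\Delta_k\|_F\le2\|e\|+3\varepsilon\sigma_v$. Now use (10), a union bound over $k$, and (8). ∎

### A.2 Projected Gradient Descent Part

When a mode $n$ is fixed, write $U=U_n$, $V=V_n$, $S_k=(\mathcal S_k)_{(n)}$ and $S=[S_1,\dots,S_K]$.

**Lemma 2.** *Fix the factors and the cores, and let $\gamma:=7\sqrt{d/m}\,(\max_k\|\Delta_k\|_F+\sigma_v)$. With probability at least $1-d^{-10}/4$, there are weights $w_k\in[0.9,1.1]$ such that, in every mode,*

$$\frac{G_n}{m}=F+E,\qquad F:=\sum_kw_k(\Delta_k)_{(n)}VS_k^\top,\qquad\|Ev\|\le\gamma\|S^\top v\|\quad\text{for all }v.\tag{11}$$

*Proof.* Fix $k$ and write $\xi=-\sigma_v\xi_0$, where $B:=[A,\xi_0]$ is standard Gaussian. Write the vector $(\operatorname{Vec}(\Delta_k);\sigma_v)$ as $\nu_kp$, with $\nu_k\ge0$ and $\|p\|=1$. The residual vector is then $A\operatorname{Vec}(\Delta_k)-\xi=\nu_kg_k$, where $g_k:=Bp\sim\mathcal N(0,I_m)$.

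The matrix $B(I-pp^\top)$ is independent of $g_k$. Take an auxiliary independent variable $\zeta_k\sim\mathcal N(0,1)$ and set

$$z:=(I-pp^\top)B^\top\frac{g_k}{\|g_k\|}+\zeta_kp.$$

Given $g_k$, the two summands are independent centered Gaussians with covariances $I-pp^\top$ and $pp^\top$. So $z$ is standard Gaussian and independent of $g_k$. Since $p^\top B^\top g_k=\|g_k\|^2$,

$$B^\top g_k=mw_k\,p+\|g_k\|z,\qquad w_k:=\frac{\|g_k\|(\|g_k\|-\zeta_k)}{m}.$$

Multiplying by $\nu_k/m$, deleting the last coordinate and reshaping gives

$$\frac1m\sum_i\big(\langle\mathcal A_{k,i},\mathcal X_k\rangle-y_{k,i}\big)\mathcal A_{k,i}=w_k\Delta_k+c_k\mathcal Z_k,\qquad c_k:=\frac{\nu_k\|g_k\|}{m}.\tag{12}$$

The tensors $\mathcal Z_k$ are standard Gaussian, independent of each other and of all the $g_k$. Substituting into (3) gives $G_n/m=F+E$ with $E=ZT$. Here $Z:=[(\mathcal Z_1)_{(n)},\dots,(\mathcal Z_K)_{(n)}]$, and $T$ stacks the blocks $c_kVS_k^\top$ vertically.

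Condition on the $g_k$ only, which fixes $T$. Choose a matrix $O$ with $r_n$ orthonormal columns whose range contains that of $T$. Then $ZO$ is standard Gaussian of size $d_n\times r_n$, and

$$\|Ev\|\le\|ZO\|\,\|Tv\|\le\|ZO\|\,\max_kc_k\,\|S^\top v\|.$$

By Lemma 4, a union bound and (8), with probability at least $1-d^{-10}/4$ we have, for all $k$ and $n$,

$$\big|\|g_k\|-\sqrt m\big|\le1+u\le0.01\sqrt m,\qquad|\zeta_k|\le2+u\le0.02\sqrt m,\qquad\|ZO\|\le6\sqrt d.$$

These bounds give $w_k\in[0.9,1.1]$ and $c_k\le1.01\nu_k/\sqrt m$, and (11) follows. ∎

The weights and $E$ are dependent. This is harmless, because the next lemma is deterministic.

**Lemma 3.** *Let the factors have subspace distance at most $b\le1$. Suppose that (11) holds with weights in $[0.9,1.1]$, and that*

$$\Big(\sum_k\|\Delta_k\|_F^2\Big)^{1/2}\le0.05\sigma_{\min},\qquad\gamma\le0.05\sigma_{\min}b.\tag{13}$$

*Then the updated factors have subspace distance at most $\rho b$.*

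*Proof.* Fix a mode. Put $h:=m\eta$, $P:=I-U_n^\star U_n^{\star\top}$ and $H:=\sum_kw_kS_kS_k^\top$. We have $(\Delta_k)_{(n)}V=US_k-(\mathcal X_k^\star)_{(n)}V$, and $P$ annihilates the last term. Hence $PF=PUH$ for any weights, and $\hat U:=U-hF-hE$ satisfies

$$P\hat U=PU(I-hH)-hPE.\tag{14}$$

The matrix $[US_1V^\top,\dots,US_KV^\top]$ has the same nonzero singular values as $S$. By (13), it is within $0.05\sigma_{\min}$ of $X^\star_{(n)}$. Weyl's inequality therefore puts all $r_n$ singular values of $S$ in $[0.95\sigma_{\min},1.05\sigma_{\max}]$. In particular, $0\preceq hH\preceq0.2I$.

Take a unit vector $v$ and let $q:=h\|S^\top v\|^2$. Then $0.9h\sigma_{\min}^2\le q\le0.12$ and $h\sigma_{\min}\|S^\top v\|\le q/0.95$. This one number controls the contraction and both error terms:

$$\|(I-hH)v\|\le1-0.8q,\qquad h\|Ev\|\le0.06bq,\qquad h\|Fv\|\le0.06q.\tag{15}$$

For the first bound, $\|(I-hH)v\|^2\le1-1.8h\,v^\top Hv\le1-1.6q$. The second follows from (11) and (13). For the third, Cauchy–Schwarz and (13) give

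$$\|Fv\|\le1.1\sum_k\|\Delta_k\|_F\|S_k^\top v\|\le0.055\sigma_{\min}\|S^\top v\|.$$

By (15), $\|\hat Uv\|\ge1-0.12q>0$, so $\hat U$ has full column rank. Using (14) and $\|PU\|\le b$,

$$\frac{\|P\hat Uv\|}{\|\hat Uv\|}\le b\,\frac{1-0.74q}{1-0.12q}\le b(1-0.62q)\le\rho b.\tag{16}$$

The QR step preserves the range of $\hat U$, so the maximum of the left side over $v$ is $\|PU_n^+\|$. ∎

### A.3 Induction

Let $b_t:=\max\{\rho^t\delta_0,\phi\}$. Then $b_t\le b_\star$ by (7), and $\delta_0\le b_0$.

Suppose that $\delta_t\le b_t$. Since the batches are fresh, we may apply Lemma 1 with $b=b_t$ conditionally on the past, and then Lemma 2 conditionally on the cores as well. When both conclusions hold, we verify (13). Using (9), (7) and $\sum_k\|\mathcal X_k^\star\|_F^2=\|X^\star_{(1)}\|_F^2\le r\sigma_{\max}^2$,

$$\Big(\sum_k\|\Delta_k\|_F^2\Big)^{1/2}\le2\sqrt{Nr}\,\sigma_{\max}b_\star+3\varepsilon\sigma_v\sqrt K\le0.05\sigma_{\min}.$$

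Using (9), (7) and Assumption 1,

$$\frac{\gamma}{\sigma_{\min}}\le14\mu\kappa\sqrt{\frac{Ndr}{mK}}\,b_t+7.5\frac{\sigma_v}{\sigma_{\min}}\sqrt{\frac dm}\le0.025b_t+0.025\phi\le0.05b_t.$$

Lemma 3 now gives $\delta_{t+1}\le\rho b_t\le b_{t+1}$.

Computing $\mathcal X_k^t$ takes $t$ gradient steps and $t+1$ core steps. The total failure probability is thus at most $(2t+1)d^{-10}/4\le td^{-10}$. Outside this event, $\delta_t\le b_t$, which is (5). Moreover, (9) and Assumption 1 give

$$\|\mathcal X_k^t-\mathcal X_k^\star\|_F\le2\mu\sigma_{\max}\sqrt{\frac{Nr}{K}}\,(\rho^tb_\star+\phi)+3\varepsilon\sigma_v=\frac{0.02\mu\sigma_{\min}}{\sqrt K}\rho^t+600\mu\kappa\sigma_v\sqrt{\frac{Ndr}{mK}}+3\varepsilon\sigma_v.$$

Since $\varepsilon\le7\sqrt{(R+L)/m}$, this proves (6). ∎

## B PROOF OF THEOREM 2

The update is now $\hat U=U-h(F+E)M$, where $M:=(SS^\top)^{-1}$ and $h\le0.1$. In the setting of Lemma 3, suppose also that

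$$\|H-SS^\top\|\le0.1\sigma_{\min}^2\qquad\text{in every mode}.\tag{17}$$

Then $\|HM-I\|\le0.2$, and $\|S^\top Mv\|\le1/(0.95\sigma_{\min})$ for every unit vector $v$. So (14) and (15) hold for $HM,EM,FM$ in place of $H,E,F$, with $q:=h$. Hence (16) holds with $\rho=1-h/2$, and the induction is unchanged.

It remains to bound the probability that (17) fails. Condition on cores satisfying (9) with $b\le b_\star$. By (7) and $\max_k\|\mathcal X_k^\star\|_F\ge\sigma_{\min}/\sqrt K$, they obey $\|S_k\|_F\le1.05\mu\sigma_{\max}\sqrt{r/K}$. They also obey $\|S\|_F\le1.05\sqrt r\,\sigma_{\max}$.

The variables $m(w_k-1)=\sum_i(g_{k,i}^2-1)-\|g_k\|\zeta_k$ are independent and centered. Lemma 5 and Minkowski's inequality show that their $L^{20}$ norms are $\lesssim\sqrt m$. Apply Lemma 5 to each entry of $J:=H-SS^\top=\sum_k(w_k-1)S_kS_k^\top$:

$$\big(\mathbb E\|J\|_F^{20}\big)^{1/10}\le\sum_{i,j}\|J_{ij}\|_{L^{20}}^2\lesssim\frac1m\sum_k\|S_k\|_F^4\lesssim\frac{\mu^2r^2\sigma_{\max}^4}{mK}\le\frac{\sigma_{\min}^4}{CNd}.$$

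For large $C$, Markov's inequality and a union bound over the modes show that (17) fails with probability at most $d^{-10}/4$. The total failure probability is at most $(3t+1)d^{-10}/4\le td^{-10}$. ∎

## C TECHNICAL LEMMAS

**Lemma 4** (Davidson & Szarek, 2001, Theorem II.13; Vershynin, 2012, Corollary 5.35). *Let $\Gamma$ be a standard Gaussian $p_1\times p_2$ matrix with $p_1\ge p_2$, and let $s\ge0$. With probability at least $1-2e^{-s^2/2}$, all singular values of $\Gamma$ lie in*

$$\big[\sqrt{p_1}-\sqrt{p_2}-s,\ \sqrt{p_1}+\sqrt{p_2}+s\big].$$

We use it with $s=4\sqrt d$ for $ZO$, and with $s=u$ elsewhere. Vectors and scalars are the case $p_2=1$.

**Lemma 5** (Marcinkiewicz & Zygmund, 1937, combined with Minkowski's inequality). *Independent centered real random variables $Y_1,\dots,Y_\ell\in L^{20}$ satisfy*

$$\Big\|\sum_jY_j\Big\|_{L^{20}}^2\lesssim\sum_j\|Y_j\|_{L^{20}}^2.$$
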